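\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\operatorname{top}}

\begin{document}

\title{How Much Reciprocation Stabilizes a Random Marriage Market:\\ Decentralized Matching Revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Much Reciprocation Stabilizes a Random Marriage Market}
\institute{}
\maketitle

\begin{abstract}
Liu and Chiu proposed that an agent may give a weight $\alpha$, the \emph{reciprocating factor}, to the interest shown by a prospective partner. We ask whether reciprocation lets a market reach stability without a clearinghouse, when blocking pairs simply marry as they meet. We consider $n$ men and $n$ women with independent uniform ratings, a common factor $\alpha\in(0,1/2)$, and a bonus equal to the partner's rating. There is a sharp threshold $\alpha_c=0.390\ldots$, given by an explicit equation. Above it, with high probability, all but an arbitrarily small fraction of the agents settle for good within a bounded number of rounds, whatever the initial matching and the order of meetings. Below it, with high probability, some order of meetings leaves a constant fraction single after every round, although every pair meets in every round. Above the threshold we also prove that, in almost all markets, uniformly random meetings reach an \emph{exactly} stable matching from any start within $n^{2+o(1)}$ meetings in expectation. The exponent is optimal, and it is attained although preferences are not aligned. The speed of random meetings below the threshold is left open.
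\end{abstract}

\section{Introduction}
Many two-sided markets have no central office. Workers and firms, or men and women, form a partnership when both gain from it and leave it when a better one is offered. Gale and Shapley \cite{GS} showed that a stable matching exists and that a clearinghouse can compute one by \emph{deferred acceptance} (DA). Whether a market finds one by itself is a different question, and the use of stability to describe decentralized markets depends on the answer.

The known answers are mostly discouraging. Knuth \cite{Knuth} observed that satisfying blocking pairs one after another can cycle. Roth and Vande Vate \cite{RV} proved that a random order converges with probability one, but the time may be exponential \cite{Ack}. It may be exponential even when the stable matching is unique and the market starts next to it, and simulations point to very slow convergence in random markets \cite{Rudov}. The known fast cases rest on a rigid structure. The main one is that of \emph{aligned} preferences, where the two members of each pair give it exactly the same value.

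Liu and Chiu \cite{LC} introduced \emph{reciprocating preferences}: an agent mixes his or her own rating of a partner with a bonus for that partner's interest, and the bonus has weight $\alpha$. In their paper stability is delivered by a clearinghouse, which runs DA on the modified preferences. However, reciprocation also brings the two sides' views of a pair closer together. It might therefore stabilize a market in a much stronger sense, by making the clearinghouse unnecessary.

In this paper we show that it does, in the marriage problem with uniform random ratings and a bonus equal to the partner's rating. For $0<\alpha<1/2$ we locate the exact factor $\alpha_c=0.390\ldots$ above which almost all agents settle under \emph{every} order of meetings (Property~\ref{P:threshold}). For $\alpha_c<\alpha<1/2$ we further prove that the random process of Roth and Vande Vate reaches exact stability within $n^{2+o(1)}$ meetings (Property~\ref{P:time}). To our knowledge, this is the first polynomial bound for a random market in which preferences are neither aligned nor common to one side.

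Section~\ref{sec:dec} describes the decentralized process and Section~\ref{sec:model} the random market. Section~\ref{sec:prop} presents the threshold and Section~\ref{sec:time} the convergence time. Section~\ref{sec:disc} discusses the scope of the results and related work, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Matching without a Clearinghouse}\label{sec:dec}
There are $n$ men and $n$ women with strict preferences, and everyone prefers any partner to being single. When a man and a woman \emph{meet}, they marry if they block the current matching, and their former partners become single. Otherwise nothing happens.

\begin{definition}
A \emph{round} is a finite sequence of meetings in which each of the $n^2$ pairs occurs at least once. A \emph{schedule} is an infinite sequence of rounds. Under \emph{random meetings}, each meeting involves an independent uniformly random pair.
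\end{definition}

If idle meetings are ignored, random meetings satisfy a uniformly random blocking pair at each step, which is the process of \cite{RV,Ack}.

What can be guaranteed under every schedule is governed by a familiar procedure, which we call \emph{peeling} (compare \cite{Eeck}). Let $U_0$ be the set of all agents. At stage $k$, every $v\in U_{k-1}$ points to his or her favorite partner $\tp(v)$ in $U_{k-1}$. Pairs who point to each other are removed, leaving $U_k$. Let $U_\infty=\bigcap_k U_k$.

\begin{property}\label{P:peel}
In every market the following hold.
\begin{enumerate}[(a)]
\item For every initial matching and schedule, the pairs removed in the first $k$ stages are married from the end of round $k$ onward. They belong to every stable matching.
\item There is a schedule, starting from the empty matching, under which at least half of the members of $U_k$ are single at the end of round $k$, for every $k$.
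\end{enumerate}
\end{property}
\begin{proof}
See Appendix~\ref{A:peel}. \qed
\end{proof}

\section{Reciprocating Preference: A Random Model of the Marriage Market}\label{sec:model}
Every agent $v$ gives every agent $u$ on the other side a rating $f_v(u)$. The ratings are independent and uniform on $[0,1]$. Agent $v$ ranks partners by the \emph{merit score}
\begin{equation*}
mrt_v(u)=(1-\alpha)f_v(u)+\alpha f_u(v).
\end{equation*}
This is the score of \cite{LC}, except that the bonus is the rating that $u$ gives to $v$ rather than a function of the rank of that rating. Blocking and stability always refer to merit scores. The factors $\alpha$ and $1-\alpha$ give the same distribution of markets, and $\alpha=1/2$ is the aligned case. We therefore fix $\alpha\in(0,1/2)$. Constants may depend on $\alpha$, and \emph{whp} means with probability tending to one as $n\to\infty$.

It is convenient to replace merit scores by \emph{costs}, lower being better:
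\begin{equation*}
c_v(u)=\frac{n\,(1-mrt_v(u))^2}{2\alpha(1-\alpha)}.
\end{equation*}
Put $L=\log\frac{1-\alpha}{\alpha}$ and $b=e^{2L}$. The two costs of a pair differ by a factor of at most $b$, and different pairs are independent. By a change of variables, the joint density of the two costs is at most $a(x,y)/n$, where
\begin{equation}\label{eq:a}
a(x,y)=\frac{\mathbf 1\{1/b\le y/x\le b\}}{4\sinh (L)\,\sqrt{xy}}.
\end{equation}
Equality holds when $\min(x,y)\le\gamma n$, for a constant $\gamma>0$. Since $\int a(x,y)\,dy=1$, a partner of cost $x\le\gamma n$ is roughly one's $x$-th choice.

Let $\sqrt R$ be uniform on $[e^{-L},e^L]$. Then $a(x,\cdot)$ is the density of $xR$, and the operator
\begin{equation*}
(Ag)(x)=\int a(x,y)g(y)\,dy=\E\, g(xR)
\end{equation*}
is symmetric. Direct integration gives $\Pr(R<1)=\alpha$ and $\E R^{-1-\theta}=\E R^\theta$. In particular $\E R^{-1}=1$. Define
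\begin{equation}\label{eq:rho}
\Phi(\theta)=\frac{\E R^\theta}{\theta}=\frac{\sinh((2\theta+1)L)}{\theta(2\theta+1)\sinh L},
\qquad \rho(\alpha)=\min_{\theta>0}\Phi(\theta).
\end{equation}
The function $\Phi$ is strictly log-convex and tends to infinity at both ends of $(0,\infty)$. The function $\rho$ decreases continuously and strictly from $\infty$ to $0$ on $(0,1/2)$.

\begin{definition}
The \emph{critical reciprocating factor} $\alpha_c$ is the solution of $\rho(\alpha)=1$. Numerically $\alpha_c=0.390\ldots$, which corresponds to $L=0.447\ldots$.
\end{definition}

\section{Properties of Decentralized Matching with Reciprocation}\label{sec:prop}
We first determine how far peeling goes.

\begin{property}\label{P:core}
There are constants $\sigma_k\downarrow\sigma=\sigma(\alpha)$ such that $|U_k|/2n\to\sigma_k$ and $|U_\infty|/2n\to\sigma$ in probability. Moreover, $\sigma=0$ if $\alpha_c<\alpha<1/2$, and $\sigma>0$ if $0<\alpha<\alpha_c$.
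\end{property}
\begin{proof}
See Appendix~\ref{A:core}. \qed
\end{proof}

Properties~\ref{P:peel} and~\ref{P:core} together give our first main result.

\begin{property}[Sharp threshold]\label{P:threshold}
\begin{enumerate}[(a)]
\item Let $\alpha_c<\alpha<1/2$ and $\epsilon>0$. There is a number $k$, independent of $n$, such that whp the following holds for every initial matching and every schedule. From the end of round $k$ onward, all but $\epsilon n$ agents stay married to their unique stable partners.
\item Let $0<\alpha<\alpha_c$, so that $\sigma>0$. Whp there is a schedule, starting from the empty matching, under which at least $\sigma n/2$ agents are single at the end of every round.
\end{enumerate}
\end{property}

The formula for $\alpha_c$ has a simple heuristic reading. Peeling is held up by chains of agents, each waiting for the next. If $v$ waits for $u$ at cost $x$, then $u$ has cost $xR$ for $v$, so $u$ must be waiting at some cost $t<xR$. When peeling succeeds, a fraction of about $1/t$ of the agents get as far as cost $t$. One link of the chain thus acts on a function $g$ by $g\mapsto\E\int_0^{xR}g(t)\,dt/t$, which multiplies $t^\theta$ by $\Phi(\theta)$. Chains die out if one of these multipliers is below one.

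\section{Convergence Time under Random Meetings}\label{sec:time}
Property~\ref{P:threshold} says nothing about the last $\epsilon n$ agents, who might still need exponential time. Our second main result shows that they do not.

\begin{property}[Fast convergence]\label{P:time}
Let $\alpha_c<\alpha<1/2$. Whp the market is such that, from every initial matching, the expected number of random meetings until the matching is stable is at most
\[
n^2\exp\{(\log n)^{3/4}\}=n^{2+o(1)}.
\]
\end{property}
\begin{proof}
Appendix~\ref{A:time} derives this from Property~\ref{P:graph} below. \qed
\end{proof}

The exponent cannot be improved. Whp some pair are each other's first choice, and from the empty matching they wait $n^2$ meetings on average to meet. The potential function that works for aligned preferences is not available either. Each of $\lfloor n/2\rfloor$ disjoint $2\times2$ submarkets has cyclic preferences with a fixed positive probability, so whp the preferences cannot be aligned.

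The proof uses the \emph{jealousy graph} of a stable matching \cite{HMP}. Its vertices are the couples. There is an arc $p\to q$ for each member of $p$ who prefers a member of $q$ to his or her spouse. Paths and cycles are directed and simple.

\begin{property}\label{P:graph}
Let $\alpha_c<\alpha<1/2$, and let $\omega=\omega(n)\le\log n$ tend to infinity. Whp the couples of the man-optimal stable matching split into sets $Z$ and $B$, with $|B|\le\omega^2$ and no arc from $Z$ to $B$, such that within $Z$:
\begin{enumerate}[(a)]
\item every strongly connected component is a single couple or a cycle with no further arcs;
\item there are at most $\log^2n$ cycles, each with $O((\log n)^{1/3})$ couples;
\item every path has $O(\log^3n)$ couples and meets $O(\log\log n)$ cycles.
\end{enumerate}
\end{property}
\begin{proof}
See Appendix~\ref{A:graph}. \qed
\end{proof}

Property~\ref{P:graph} concerns every couple, including the few whose costs are almost of order $n$, so a local limit cannot prove it. We show that the outcome of DA satisfies the same pair of integro-differential equations at every cost scale, and then bound all solutions of these equations.

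\section{Further Discussions}\label{sec:disc}
\textbf{Scope of the Results}
By the symmetry between $\alpha$ and $1-\alpha$, too much reciprocation is as harmful as too little: the stabilizing range ends at $1-\alpha_c\approx0.610$. The threshold is sharp for the guarantee over all schedules. We do not prove that \emph{random} meetings are slow below $\alpha_c$, and they may well remain fast for somewhat smaller factors. We also leave aside the point $\alpha=\alpha_c$ and all strategic behavior. The value of $\alpha_c$ is derived for uniform ratings.

\medskip\noindent\textbf{Related Work}
Ackermann et al.\ \cite{Ack} proved exponential lower bounds for constructed markets and polynomial convergence for aligned ones. Hoffman, Moeller and Paturi \cite{HMP} introduced the jealousy graph and used its components to enlarge the class of fast markets. Rudov \cite{Rudov} proved polynomial convergence for markets with a nested structure of what he calls fragments, and showed that adding a small fraction of agents can make convergence exponentially slow. Settling components in order, as we do in Property~\ref{P:peel}(a) and Appendix~\ref{A:time}, is an idea from these papers. They assume a structure, whereas our task is to prove that one emerges from random preferences. Boudreau \cite{Boud} found by simulation that correlation between the two sides strongly affects the time to stability. Opitz and Schwaiger \cite{OS} study reciprocal preferences from the viewpoint of mechanism design.

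For aligned random preferences, the stable matching was analyzed on the Poisson-weighted infinite tree \cite{AS} by Holroyd, Martin and Peres \cite{HMPe}, and on complete bipartite graphs by Ahlberg, Deijfen and Sfragara \cite{ADS}. The equation $F'=-F^2$ of \cite{HMPe} is the case $R=1$ of ours. Peeling always succeeds there, so there is no threshold. Our transition is closer in spirit to that of Karp and Sipser \cite{KS} for leaf removal. The barriers in Lemma~\ref{L:sub} and the energy estimate in Lemma~\ref{L:liouville} adapt methods used for nonlocal Fisher--KPP equations \cite{FZ,AC}. The phantom proposals in Lemma~\ref{L:DA} are a version of the repeated proposals in \cite{Knuth}.

\section{Concluding Remarks}\label{sec:conc}
In the random marriage market studied here, a reciprocating factor between $\alpha_c$ and $1/2$ does the work of a clearinghouse. Almost everyone settles under any order of meetings, and random meetings finish the job in nearly optimal time. Three questions remain.
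\begin{enumerate}
\item Do random meetings have a threshold of their own, below which they take exponential time?
\item What replaces equation~(\ref{eq:rho}) when agents have different factors, or when the bonus depends on ranks as in \cite{LC}?
\item How much reciprocation is needed in college admissions, where there are quotas and common examination scores?
\end{enumerate}

\appendix
\section*{Appendices}

\section{Proof of Property \ref{P:peel}}\label{A:peel}
For (a), suppose that the pairs removed before stage $k$ stay married after round $k-1$. The members of a pair removed at stage $k$ prefer only such agents to each other. So they are married once they have met in round $k$, and nobody can separate them. Starting from a stable matching shows that it contains the pair.

For (b), consider the pointer graph on $U_k$. Each component consists of one cycle with trees attached. A cycle of length at least four is \emph{long}, and it persists at all later stages. We maintain the following invariant at the end of round $k$: every marriage within $U_k$ is an edge of a long cycle, and each long cycle carries at most one. This implies (b).

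While $v$ is married to $\tp(v)$, it can meet everybody without effect. To construct round $k+1$, it therefore suffices to marry each $v\in U_k$ to $\tp(v)$ at some moment.

For an agent $z$ whose tree is entirely single, define $\textsc{Sweep}(z)$ as follows. Take the agents $z'$ off the cycle who point to $z$, from worst to best in the eyes of $z$. For each of them, perform $\textsc{Sweep}(z')$ and then marry $z'$ to $z$. Afterwards the only possible marriage in the tree is that of $z$.

If the cycle is a pair $\{u,v\}$, sweep $u$ and $v$ and then marry them.

If the cycle is long, create a marriage along one of its edges unless there is one already. A marriage $(v,\tp(v))$ can be advanced to $(\tp(v),\tp(\tp(v)))$. Take it once around the cycle. Next, treat in turn each $z$ off the cycle with $v=\tp(z)$ on it. Let $u'\to u\to v$ be the preceding edges of the cycle, and advance the marriage to $(u',u)$, so that $v$ is single. Sweep $z$. Marry $v$ to the worse of $z$ and $u$, then to the better, and then to $\tp(v)$. Each of these pairs blocks when it meets, and one marriage, on the cycle, remains in the component. \qed

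\section{Proof of Property \ref{P:core}}\label{A:core}
Define functions on $[0,\infty)$ by $F_0=0$, $W_0=1$ and
\begin{equation}\label{eq:rec}
F_{k+1}(t)=\exp\Big(-\int_0^tAW_k\Big),\qquad W_{k+1}(t)=1-\int_0^tF_{k+1}\,AF_k .
\end{equation}
The difference $S_k=W_k-F_k$ satisfies
\begin{equation}\label{eq:S}
S_{k+1}(t)=\int_0^tF_{k+1}\,AS_k .
\end{equation}
By induction $F_k\le F_{k+1}\le W_{k+1}\le W_k$. Call the limits $F$, $W$ and $S$. Then $F'=-F\,AW$ and $S'=F\,AS$. Since $W\ge F$, we have $F(\infty)=0$. Put $\sigma=S(\infty)$. Property~\ref{P:core} follows from the next four lemmas.

\begin{lemma}\label{L:local}
$|U_k|/2n$ converges in probability to a constant $\sigma_k$, and $\sigma_k\downarrow\sigma$.
\end{lemma}
\begin{proof}
Consider the rooted tree in which the cost pairs $(c_v(u),c_u(v))$ of the children $u$ of each vertex $v$ form an independent Poisson process of intensity $a$. The pairs of the market with bounded costs form a sparse random graph with independent marks. So the empirical distribution of its bounded neighborhoods converges in probability to the corresponding law on this tree \cite{AS}.

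For neighbors $v,u$ in the tree we define two relations, both false at step $0$.
\begin{itemize}
\item $v$ is \emph{free for} $u$ at step $k+1$ if every $z$ whom $v$ prefers to $u$ is lost to $v$ at step $k$.
\item $v$ is \emph{lost to} $u$ at step $k+1$ if, for some $z$ whom $v$ prefers to $u$, $v$ is free for $z$ at step $k+1$ and $z$ is free for $v$ at step $k$.
\end{itemize}
By induction the relations persist once true and exclude each other. When no step is named, we mean that the relation eventually holds.

Induction on steps shows two things. If $v$ is free for $u$, then everyone whom $v$ prefers to $u$ is peeled with a partner other than $v$. If $v$ is lost to $u$, then $v$ is peeled with a partner better than $u$. In particular, mutually free agents are peeled together. Conversely, induction on stages shows that every peeled pair is mutually free.

Suppose that $v$ has cost $t$ for its parent. We claim that at step $k$ it is free for the parent with probability $F_k(t)$ and lost to it with probability $1-W_k(t)$. Indeed, the children not lost to $v$ at step $k$ form a Poisson process of intensity $AW_k$, and the free ones have intensity $AF_k$. At step $k+1$, $v$ is free if the first child not lost comes after $t$, and lost if that child comes before $t$ and is free. This is (\ref{eq:rec}). Hence the root is peeled with probability $\int_0^\infty F\,AF=1-\sigma$, and its pointer passes cost $t$ with probability at most $F(t)$.

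Recall that the two costs of a pair differ by a factor of at most $b$. By induction on $k$, what happens to an agent in the first $k$ stages, until its pointer passes cost $t$, is determined by pairs of bounded cost within bounded distance. Local convergence and $F(\infty)=0$ finish the proof. \qed
\end{proof}

We will also need the system
\begin{equation}\label{eq:sys}
G_1'=-G_1\,AG_2,\qquad G_2'=-G_2\,AG_1,\qquad G_1,G_2\ge0\ \text{ on }(0,\infty).
\end{equation}
Both the system and the bound $G_i(t)\le1/t$ are preserved by the rescaling $G_i(t)\mapsto cG_i(ct)$.

\begin{lemma}\label{L:sub}
If $\rho<1$, then $\sigma=0$, and every solution of (\ref{eq:sys}) with $G_1(0+)=G_2(0+)=1$ satisfies $G_i(t)\le1/t$.
\end{lemma}
\begin{proof}
Let $\theta_1$ be the smaller root of $\Phi=1$, and take $\theta_2\in(\theta_1,2\theta_1]$ with $\Phi(\theta_2)<1$. On functions $z\ge0$ consider the monotone operator
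\[
(\mathcal Tz)(t)=\int_t^\infty\E\,\frac{1-e^{-z(sR)}}{sR}\,ds .
\]
With $z$ in place of $1-e^{-z}$, it would multiply $t^{-\theta}$ by $\Phi(\theta)$. We have $z-z^{\theta_2/\theta_1}\le1-e^{-z}\le z$. Hence $\overline z=t^{-\theta_1}$ and $\underline z=(t^{-\theta_1}-Mt^{-\theta_2})^+$ satisfy $\mathcal T\overline z\le\overline z$ and $\mathcal T\underline z\ge\underline z$, provided $(M+1)\Phi(\theta_2)\le M$. The iterates of $\overline z$ therefore decrease to a positive nonincreasing fixed point $z$.

The function $F^*=e^{-z}/t$ is at most $1/t$ and solves $(F^*)'=-F^*AF^*$. For $t\le1/b$ we have $-z'(t)\ge(1-e^{-z(1)})/t$. So $F^*$ is integrable at $0$, and the equation gives $F^*(0+)<\infty$. Rescale so that $F^*(0+)=1$.

Every solution of (\ref{eq:sys}) with initial values one satisfies $F_k\le G_i\le W_k$. This follows by induction from
\[
G_1(t)=\exp\Big(-\int_0^tAG_2\Big)=1-\int_0^tG_1\,AG_2
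\]
and its counterpart for $G_2$. In particular $F_k\le F^*\le\min(1,1/t)$. Using the bound $1$ in (\ref{eq:S}) gives $S_j=O(t^j)$. As $S_j\le1$, we get $S_j\le Ct^{\theta_2}$ for a fixed $j\ge\theta_2$. Using the bound $1/t$ then gives $S_{j+i}\le C\Phi(\theta_2)^it^{\theta_2}\to0$. Thus $S=0$ and $G_1=G_2=F^*$. \qed
\end{proof}

\begin{lemma}\label{L:super}
If $\rho>1$, then $\sigma>0$.
\end{lemma}
\begin{proof}
Suppose that $\sigma=0$, so that $F'=-F\,AF$.

\emph{Step 1: there is no nonzero Lipschitz function $h\ge0$, compactly supported in $(0,\infty)$, with $-h'\le A(Fh)$ almost everywhere.}
Given such an $h$, let $T$ be the right end of its support and $c=\int_T^\infty A(Fh)>0$. For $k\ge1$ put $I_k=\int hS_k'=-\int h'S_k$. Then $0<I_k\le\|h\|_\infty S_k(T)\le\|h\|_\infty$. Since $A$ is symmetric and $S_k$ is increasing,
\[
\int hF\,AS_k=\int S_k\,A(Fh)\ge I_k+cS_k(T)\ge(1+c/\|h\|_\infty)I_k .
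\]
But $I_{k+1}=\int hF_{k+1}AS_k$, and $F_k/F\to1$ uniformly on $[0,T]$. So $I_k$ grows geometrically, a contradiction.

\emph{Step 2: $tF(t)\to1$ as $t\to\infty$.}
Put $\psi=\log(tF)$ and $q=F-1/t$, so that $\psi'=-Aq$. As $F$ decreases, $AF\ge\alpha F$. Hence $tF\le1/\alpha$ and $|t\psi'|\le1/\alpha$. If $\psi'(t)\le0$, then $\psi\ge0$ somewhere in $[t/b,tb]$, and so $\psi(t)\ge-(\log b)/\alpha$. Therefore $\psi$ is bounded on $[1,\infty)$. Let
\[
g(t)=\int_t^\infty q(s)s^{-1/2}\,ds=O(t^{-1/2}).
\]

Suppose first that $g(t)>0$ for all large $t$. The integral $\int_1^Tq=\int_1^TAq+O(1)$ is bounded in $T$, because $\psi$ is. By parts, it equals $\frac12\int_1^Tg(t)t^{-1/2}dt+O(1)$. So $\sqrt t\,g$, as a function of $\log t$, is integrable at infinity. Its derivative in that variable, $\frac12\sqrt t\,g-tq$, is bounded and Lipschitz. Hence the function and its derivative both tend to zero, and $tq\to0$.

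Otherwise there are arbitrarily large $T$ with $g(T)=\min_{[T,\infty)}g$. For such $T$ we have $q(T)\le0$. Moreover, (\ref{eq:a}) gives, for $s\le T$,
\[
\int_T^\infty a(s,t)q(t)\,dt=\frac{g(T)-g(\max(T,bs))}{4\sinh(L)\sqrt s}\le0 .
\]
Also $q=F(1-e^{-\psi})\le F\psi^+$. So $h=\psi^+\mathbf 1_{(0,T]}$ is Lipschitz, is supported in $[1,T]$, and satisfies $-h'\le A(Fh)$. By Step 1 it vanishes. Thus $\psi\le0$ everywhere, and $\psi$ increases to a limit $\psi_\infty$. Since $t\psi'\to1-e^{\psi_\infty}$, the limit is zero.

\emph{Step 3.}
We have $\operatorname{Im}\Phi(\theta+i\epsilon)=\epsilon\Phi'(\theta)+O(\epsilon^3)$, and $\Phi'$ changes sign at the minimizer of $\Phi$. So for small $\epsilon>0$ there is $\zeta=\theta+i\epsilon$ for which $\Phi(\zeta)$ is real and exceeds one. Take $e^{\pi/\epsilon}\ge b$. The function
\[
H(t)=(t/T)^{-\theta}\sin(\epsilon\log(t/T))
\]
satisfies $-H'=\Phi(\zeta)^{-1}A(H/t)$. Let $h$ equal $H$ on $[T,Te^{\pi/\epsilon}]$ and zero elsewhere. Then $H\le h$ within a factor $b$ of that interval. For large $T$, Step 2 gives $tF\ge1/\Phi(\zeta)$ on the interval. So $-h'\le A(Fh)$, contradicting Step 1. \qed
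\end{proof}

A local limit cannot exclude a slow cascade that removes many agents over an unbounded number of stages. The last lemma does so.

\begin{lemma}\label{L:halt}
$|U_\infty|/2n\to\sigma$ in probability.
\end{lemma}
\begin{proof}
Lemma~\ref{L:local} gives the upper bound, so assume $\sigma>0$. The equation $S'=F\,AS$ then forces $S>0$ and $S'>0$ on $(0,\infty)$. Put $r=1/(8b)$. Call a remaining woman $w$ \emph{anchored} if
\begin{itemize}
\item $\tp(w)$ is also pointed to by a woman whom he prefers to $w$, and
\item her second favorite remaining man, $\tp_2(w)$, does not point to her, and her cost for him lies in $(3r,4r)$.
\end{itemize}

\emph{The tree.} Condition on the root never being peeled. The final pointers then form an infinite path $v_0,v_1,\ldots$ from the root. Put $x_i=c_{v_i}(v_{i+1})$ and $y_i=c_{v_{i+1}}(v_i)$. By the Poisson description in Lemma~\ref{L:local}, these costs form a Markov chain. Given $x_i$, the density of $y_i$ is proportional to $a(x_i,y)S(y)$. Given $y_i$, the density of $x_{i+1}$ is $S'/S(y_i)$ on $(0,y_i)$. The children of $v_{i+1}$ with cost above $x_{i+1}$ are unconditioned.

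Children with cost at most $1/2$ form a subcritical branching process, and $x_{i+1}\le bx_i$. So $x_{i-1}>4r$ for infinitely many women $v_i$. Each time, the following events all occur with conditional probability bounded away from zero:
\begin{itemize}
\item $y_{i-1}>4r$, $x_i\in(2r,3r)$, $y_i>2r$ and $x_{i+1}<r$;
\item the next child not lost to $v_i$ has cost in $(3r,4r)$ and is not free;
\item $v_{i+1}$ has a free child with cost in $(r,2r)$.
\end{itemize}
They make $v_i$ anchored at all late stages. So almost surely the path contains infinitely many such women.

\emph{The market.} Fix $\delta>0$. By local convergence, for $k$ large enough the following hold whp. First, $|U_k|\ge(2\sigma-\delta)n$. Second, at least $S(r)n/2$ men in $U_k$ have pointer cost at most $r$, and at most $\log n$ of them point to any one woman. Third, all but $\delta^2n$ members of $U_k$ have two anchored women on their forward pointer path.

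Condition on the first $k$ stages, on all pairs with a removed member, and on the pointers in $U_k$ with both their costs. The other pairs in $U_k$ are independent, each conditioned only on both costs exceeding the respective pointer costs. Condition further on each woman's least cost among these other pairs. This determines who is anchored, and the men $\tp_2(w)$ of the anchored women remain independent.

If $w$ has least cost $y\in(3r,4r)$, an eligible man with pointer cost $x$ is chosen with probability proportional to $(1+O(1/n))\Pr(yR>x)$. This weight is at least $1/2$ when $x\le r$. So each man has probability at most $C/n$, where $C$ depends only on $\alpha$.

Draw arcs $v\to\tp(v)$, except within mutual pairs, and arcs $w\to\tp_2(w)$ for anchored $w$. An anchored woman is never peeled with $\tp(w)$, because her rival stays as long as he does. So the head of each arc is peeled no later than its tail, and at the same stage only if they are partners. There are no cycles of length two. Hence the agents who are eventually peeled form an acyclic set that is closed under arcs.

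Now \emph{mark} agents one at a time. Always take the first unmarked agent, in a fixed order, all of whose out-neighbors are marked. Run to the end, this process marks every agent who is eventually peeled. Stop it after at most $\lceil\delta n\rceil$ steps, and let $\Delta$ be the marked set.

Suppose that anchored women $w_1$ and $w_2$ are marked in this order. Then $\tp_2(w_1)$ belongs to the set obtained when neither may be marked, which is independent of both their second choices. Likewise $\tp_2(w_2)$ belongs to the set obtained when $w_2$ may not be marked, which is independent of hers. So $\Pr(w_1,w_2\in\Delta)=O(\delta^2)$. An agent can be marked only after the anchored women on its path, so $\E|\Delta|=O(\delta^2n)$. By Markov's inequality,
\[
\Pr\big(|U_\infty|<(2\sigma-2\delta)n\big)\le O(\delta)+o(1).
\]
As $\delta$ is arbitrary, the lemma follows. \qed
\end{proof}

\section{Proof of Property \ref{P:time}}\label{A:time}
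Fix a market as in Property~\ref{P:graph}, with man-optimal stable matching $\mu$. ``Couple'' means a pair of $\mu$, whether or not it is currently married. Let each pair meet at the rings of an independent Poisson clock of rate one. The expected number of meetings is $n^2$ times the expected time.

A component of $Z$ is \emph{at rest} if all its couples are married, or if it is a cycle all of whose arcs are marriages. Its members are then married among themselves, and any new marriage involving one of them ends the rest. A \emph{spell} of a union of components is a maximal time interval in which all of them are at rest.

Consider a component $C$ during an interval in which all other components to which it sends arcs are at rest. A member of $C$ can then be better off than in $\mu$ only by a marriage along an arc inside $C$. We draw three conclusions, valid until the interval ends.
\begin{enumerate}[(i)]
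\item If all couples of $C$ are married, they stay married, since $\mu$ is stable.
\item If $C$ is a single couple, it is married once its clock rings.
\item If $C$ is a cycle of $j$ couples and is not at rest, then a clock event of probability $e^{-2j}/(j^2)!$ marries all its couples within one time unit.
\end{enumerate}
To prove (iii), note that a separated couple which does not block has a member who is better off. Its outgoing arc is then a marriage, so the next couple is separated too. Hence some couple blocks unless $C$ is at rest. Consider the event that no arc clock rings and that the couples' clocks ring in cyclic order, exactly $j$ times around. On this event no arc becomes a marriage, married couples stay married, and a blocking couple keeps blocking until it meets. So each pass marries a further couple until all are married.

Let $k=O((\log n)^{1/3})$ bound the lengths of the cycles, and put
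\[
p=e^{-2k}/(k^2)!,\qquad \Gamma=1+2k(\log n)^2/p .
\]
The \emph{rank} of a component is the largest number of cycles met by a path starting in it. Ranks are at most $d=O(\log\log n)$. Build sets $\emptyset=Y_{-1}\subseteq Y_0\subseteq\cdots\subseteq Y_{2d}=Z$ by adding the single couples of rank $0$, the cycles of rank $1$, the single couples of rank $1$, and so on. No arc leaves any $Y_i$. Consider one spell of $Y_{i-1}$, conditionally on the past.

Suppose that $Y_i\setminus Y_{i-1}$ consists of single couples. They form $O(\log^3n)$ generations, each sending arcs only to earlier generations and to $Y_{i-1}$. By (i) and (ii), each generation settles in expected time $O(\log n)$ after the earlier ones. So the spell contains at most one spell of $Y_i$, and $Y_i$ is out of rest for expected time $O(\log^4n)$ during it.

Suppose that $Y_i\setminus Y_{i-1}$ consists of cycles. All arcs leaving such a cycle go to $Y_{i-1}$. By (i) and (iii), each cycle is out of rest for expected time at most $1/p$ during the spell. It returns to rest only when one of its at most $2k$ clocks rings, hence at most $2k/p$ times in expectation. So in expectation the spell contains at most $\Gamma$ spells of $Y_i$, and $Y_i$ is out of rest for time at most $\Gamma$.

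By the strong Markov property, each $Y_i$ has at most $\Gamma^d$ spells in expectation. The total expected time in which $Z$ is out of rest is therefore $O((d+1)\Gamma^d(\Gamma+\log^4n))$.

During a spell of $Z$, every new marriage is either inside $B$ or ends the spell. By \cite{RV}, from any matching of a finite market some sequence of blocking pairs leads to a stable matching. Apply this to the submarket $B$. After that sequence, either the whole matching is stable or one more meeting ends the spell. The sequence need not repeat a matching. So, in each time unit, the clocks inside $B$ and that one further clock ring exactly as required with probability at least $1/g(|B|)$, for some increasing function $g$. Each spell of $Z$ thus contributes expected time at most $g(|B|)$ before stability.

Let $\omega$ grow so slowly that $g(\omega^2)\le\log n$. The total expected time is then
\[
\exp\{O((\log n)^{2/3}(\log\log n)^2)\},
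\]
which is at most $\exp\{(\log n)^{3/4}\}$ for large $n$. \qed

\section{Proof of Property \ref{P:graph}}\label{A:graph}
Throughout, $\alpha_c<\alpha<1/2$. We first remove the initial condition from Lemma~\ref{L:sub}.

\begin{lemma}\label{L:liouville}
Every solution of (\ref{eq:sys}) with $G_1(bt)\le G_2(t)$ and $G_2(bt)\le G_1(t)$ for all $t$ satisfies $G_i(t)\le1/t$.
\end{lemma}
\begin{proof}
If one function vanishes somewhere, both vanish identically. So assume that they are positive. As they decrease, $AG_i\ge\alpha G_i$. Thus $J=\sqrt{G_1G_2}$ satisfies $J'\le-\alpha J^2$, which gives $J\le1/(\alpha t)$. It follows that $G_i(t)\le J(t/b)\le b/(\alpha t)$.

Put $P(u)=e^uG_1(e^u)$, $Q(u)=e^uG_2(e^u)$ and $\xi=\log R$. The density of $\xi$ is proportional to $e^{s/2}$ on $[-2L,2L]$. We have $P,Q\le b/\alpha$ and
\[
P'(u)=P(u)\big(1-\E Q(u-\xi)\big),\qquad Q'(u)=Q(u)\big(1-\E P(u-\xi)\big).
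\]
In particular the first and second derivatives are bounded. Let $\chi(s)=\Pr(\xi>s)$ for $s>0$ and $\chi(s)=-\Pr(\xi<s)$ for $s<0$. Then $\E Q(\cdot-\xi)=Q-\chi*Q'$, and so
\[
\frac{P'^2}{P}+\frac{Q'^2}{Q}=(P+Q-PQ)'+P'\,(\chi*Q')+Q'\,(\chi*P').
\]
Integrate over an interval $I=[u_0,u_1]$. Apart from boundary terms, the last two summands give
\[
\iint_{I\times I}P'(u)Q'(v)\big(\chi(u-v)+\chi(v-u)\big)\,du\,dv .
\]
The kernel $\chi(s)+\chi(-s)$ is nonnegative and has integral $2\E\xi$. Therefore
\begin{equation}\label{eq:energy}
\Big(\frac\alpha b-\E\xi\Big)\int_I(P'^2+Q'^2)\le\big[P+Q-PQ\big]_{u_0}^{u_1}+C\sup(P'^2+Q'^2),
\end{equation}
where the supremum is over points within $2L$ of $u_0$ or $u_1$. Since $L<0.45$, we have $b/\alpha=e^{2L}(1+e^L)<6.4$ and $\E\xi=2(L\coth L-1)\le2L^2/3<0.135$. So the coefficient on the left is positive.

Hence $P'$ and $Q'$ are square integrable, and they tend to zero at $\pm\infty$. At each end, $(P,Q)$ must then converge to one of the equilibria $(0,0)$ and $(1,1)$. If the limit at $-\infty$ is $(1,1)$, the right side of (\ref{eq:energy}) has a nonpositive limit as $I\uparrow\mathbb R$, and so $P=Q=1$.

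Otherwise $P'/P$ and $Q'/Q$ tend to one at $-\infty$. Then the $G_i$ are integrable at zero, and (\ref{eq:sys}) shows that the $G_i(0+)$ are finite. They are equal by hypothesis. Rescale and apply Lemma~\ref{L:sub}. \qed
\end{proof}

Let $x_m$ and $y_w$ be the costs of the men and women in the man-optimal stable matching. Define
\[
\hat G_1(t)=\frac{\#\{m:x_m>t\}}n,\quad \hat G_2(t)=\frac{\#\{w:y_w>t\}}n,\quad \hat G_3(t)=\exp\Big(-\int_0^tA\hat G_1\Big).
\]
Fix $\delta\in(0,1)$, and let $\tau=\inf\{t:t\max_i\hat G_i(t)>1+\delta\}$. Note that $\tau\ge1$.

\begin{lemma}\label{L:DA}
There is $N_0$ such that $\Pr(\tau\le n/N)\le\exp(-N^{1/5})$ for all $n$ and all $N\ge N_0$.
\end{lemma}
\begin{proof}
Put $t=n/N$. By summing over dyadic scales, it suffices to prove
\begin{equation}\label{eq:scale}
\Pr(t/2<\tau\le t)\le\exp(-N^{1/4})
\end{equation}
for large $N$. On the event $\mathcal G=\{\tau>t/2\}$ we have $\hat G_i(s)\le4/\min(s,t)$ for all $s$.

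A \emph{proposal} is a pair with $c_m(w)\le x_m$. We place it at the point $(x,y)=(c_m(w),c_w(m))$. Each woman marries her best proposer. For a region $D$, let $V(D)$ count the women with no proposal in $D$, and put $\Lambda(D)=\iint_D\hat G_1(x)a(x,y)\,dx\,dy$.

\emph{Step 1.} Fix $K\ge1$ and $\epsilon>0$, and let $D$ be a deterministic region with $\{y\le t/K\}\subseteq D\subseteq\{y\le Kt\}$. We claim that, for large $N$,
\begin{equation}\label{eq:void}
\Pr\big(\mathcal G\text{ and }|V(D)-ne^{-\Lambda(D)}|>\epsilon N\big)\le2\exp(-N^{1/3}).
\end{equation}
In this step constants may depend on $K$ and $\epsilon$.

Generate the costs of each pair as the point with least $x$ of a Poisson process, whose intensity is the joint density of the costs divided by $\Pr(c_m(w)>x)$. For $x\le\gamma n$ this intensity is $a(x,y)/(n-x)$. Call the other points \emph{phantoms}. Run DA by letting one unmatched man at a time raise his cost continuously. He uncovers points as he goes and ignores the phantoms.

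All women then receive points at the same predictable intensity, and never simultaneously. The total intensity in $D$ over the run is
\[
\Lambda^*(D)=\iint_D\frac{\hat G_1(x)a(x,y)}{1-x/n}\,dx\,dy ,
\]
which on $\mathcal G$ equals $\Lambda(D)+O(1/N)$. Let $V^*(D)\le V(D)$ count the women with no uncovered point in $D$. Counting processes with continuous compensators and no common jumps become independent Poisson processes when each is timed by its compensator \cite{Meyer}. So, on an extended probability space,
\[
V^*(D)=\#\{w:E_w>\Lambda^*(D)\}
\]
with independent standard exponential variables $E_w$. On $\mathcal G$ we have $ne^{-\Lambda^*(D)}\le n\hat G_3(t/K)\le4KN$. Apply Chernoff's bound to $\#\{w:e^{-E_w}<u\}$ at a bounded number of equally spaced values $u\le\min(1,4KN/n)$, and use monotonicity in $u$. This gives $|V^*(D)-ne^{-\Lambda(D)}|\le\epsilon N/2$ on $\mathcal G$, except with probability $e^{-\Omega(N)}$.

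It remains to bound $V(D)-V^*(D)$. Put
\[
D_0=\{y\le t/(Kb^2)\},\qquad D_1=\{t/K<y\le b^2Kt\}.
\]
An uncovered phantom at height $y$ belongs to a proposal at height at most $b^2y$. So a woman counted by $V(D)$ has no uncovered point in $D_0$, and any uncovered phantom of hers in $D$ belongs to a proposal in $D_1$. In particular, the preceding estimate for $D_0$ gives $V(D)\le V^*(D_0)=O(N)$.

Let $d_w$ count the uncovered points of $w$ in $D_1$. Evaluated along the run,
\[
e^{\Lambda^*(D_0)-\Lambda^*(D_1)}\sum_w2^{d_w}\,\mathbf 1\{w\text{ has no uncovered point in }D_0\}
\]
is a nonnegative supermartingale starting at $n$. On $\mathcal G$, the final values satisfy $ne^{-\Lambda^*(D_0)}=O(N)$ and $\Lambda^*(D_1)=O(1)$. By Markov's inequality, except with probability $\exp(-N^{1/3})$, every woman counted by $V(D)$ then has $O(N^{1/3})$ proposals in $D_1$.

Condition on true costs for which these two bounds hold. The phantoms remain independent Poisson processes. So each of the $O(N)$ women has an uncovered phantom in $D$ with probability $O(N^{1/3}t/n)=O(N^{-2/3})$, independently. Hence $V(D)-V^*(D)\le\epsilon N/2$ except with probability $e^{-\Omega(N)}$. This proves (\ref{eq:void}).

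\emph{Step 2.} Suppose that (\ref{eq:scale}) fails along a sequence with $N\to\infty$. Consider the countably many regions
\[
D=\{y\le s\}\quad\text{and}\quad D=\{y\le s\}\cup\big(I\times(s,s']\big),
\]
where $0<s<s'$ and the ends of the interval $I$ are rational. The bound in (\ref{eq:void}) is $o(\exp(-N^{1/4}))$. By a diagonal argument we can therefore choose outcomes with $t/2<\tau\le t$ along which $V(tD)-ne^{-\Lambda(tD)}=o(N)$ for each such $D$.

Give each couple mass $1/N$ at $(x_m/t,y_w/t)$. Along a subsequence these measures converge vaguely to a measure $\nu$ on $(0,\infty)^2$, and the monotone functions $t\hat G_i(ts)$ converge to limits $G_i(s)$. Regions of the first kind give $G_2=G_3$, and hence $-dG_2=G_2\,AG_1\,dy$.

A woman whose couple lies in the scaled cell $I\times(s,s']$ is counted for the first region but not for the second. So the mass of the cell is asymptotically at most
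\[
G_2(s)\iint_{I\times(s,s']}G_1(x)a(x,y)\,dx\,dy .
\]
Refining the cells gives $\nu\le G_1(x)G_2(y)a(x,y)\,dx\,dy$. Both sides have $y$-marginal $-dG_2$, so they are equal. Comparing $x$-marginals gives $-dG_1=G_1\,AG_2\,dx$.

Thus $(G_1,G_2)$ solves (\ref{eq:sys}). The other hypothesis of Lemma~\ref{L:liouville} holds because the costs of spouses differ by a factor of at most $b$. So $sG_i(s)\le1$ for $i=1,2,3$. Monotone functions converge locally uniformly to a continuous limit, and this contradicts $t/2<\tau\le t$. \qed
\end{proof}

\begin{lemma}\label{L:moment}
Let $N$ be large and $j\le\lceil\log^2N\rceil$. Fix $j$ disjoint pairs and condition on all costs among their $2j$ members. If the $i$-th pair has costs $x_i,y_i\le n/N$, then the probability that some stable matching contains all $j$ pairs is at most
\[
2\prod_{i=1}^j\frac{(1+\delta)^2}{x_iy_i}.
\]
\end{lemma}
\begin{proof}
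We may assume $N\le n$, as otherwise the bound exceeds one. Delete the $2j$ agents, leaving a market of size $n'=n-j$. A stable matching containing the pairs restricts to a stable matching of this market. So each remaining man $m$ has cost at least his man-optimal cost $x_m$ there.

The $i$-th woman $w$ must therefore have no remaining man with $c_m(w)<x_m$ and $c_w(m)<y_i$. Given the smaller market, this has probability at most
\[
\hat G_3(y_in'/n)\le\frac{1+\delta}{\min(y_in'/n,\tau)},
\]
where $\hat G_3$ and $\tau$ refer to the smaller market in its own normalization. The same holds for the $i$-th man, with the woman-optimal matching and the corresponding variable $\tau'$. The $2j$ events involve disjoint sets of pairs, so they are conditionally independent.

Compared with $\prod_i(1+\delta)^2/(x_iy_i)$, we lose two factors. The first is $(n/n')^{2j}=1+o(1)$. By Lemma~\ref{L:DA}, the second is
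\[
\E\max\Big(1,\frac{n'/N}{\min(\tau,\tau')}\Big)^{2j}\le1+2\sum_{i\ge0}4^{j(i+1)}e^{-(2^iN)^{1/5}}=1+o(1).
\]
Both estimates are uniform as $N\to\infty$. \qed
\end{proof}

The \emph{level} of a couple is the larger of its two costs. By stability, an envied agent prefers his or her spouse to the envier. So each man--woman pair gives at most one arc, and the level rises by a factor of at most $b^2$ along an arc.

A \emph{$t$-path} is a path of the jealousy graph all of whose levels are at most $t$. A \emph{chord} of it is a pair among its members, other than its couples and arcs, whose costs are at most $bt$. Any further arc between couples of a $t$-path is a chord.

Choose $\theta$ with $\kappa:=\E R^\theta<\theta$, and put $\beta=\theta+1$. Take $\delta$ so small that
\[
\lambda=(1+\delta)^2\frac{\kappa(1+\kappa)}{\theta(1+\theta)}<1 .
\]

\begin{lemma}\label{L:paths}
Let $N$ be large, $t=n/N$, $j\le\lceil\log^2N\rceil$ and $M\ge1$. The expected number of $t$-paths with $j$ couples and at least $\ell$ chords that end at level at least $t/M$ is at most
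\[
CM^\beta N\lambda^j(bj^2/N)^\ell .
\]
\end{lemma}
\begin{proof}
Given couples with costs $(x,y)$ and $(x',y')$, the inequalities required for an arc from the first to the second hold with probability at most $\mathcal K/n$, where
\[
\mathcal K(x,y;x',y')=\iint_{X<x,\;Y>y'}a(X,Y)\,dX\,dY+\iint_{Y<y,\;X>x'}a(X,Y)\,dX\,dY .
\]
Let $H(x,y)=x^\beta+y^\beta$. Since $\E R^{-1}=1$,
\begin{equation}\label{eq:marg}
\int\frac{a(x',y')}{x'y'}H(x',y')\,dx'=(1+\kappa)(y')^{\theta-1}.
\end{equation}
Integrating this over $y'<Y$, and then against $a(X,Y)$ over $X<x$, gives $\kappa(1+\kappa)x^\beta/(\theta\beta)$. Adding the symmetric term yields
\begin{equation}\label{eq:eigen}
\iint\mathcal K(x,y;x',y')\frac{(1+\delta)^2a(x',y')}{x'y'}H(x',y')\,dx'\,dy'=\lambda H(x,y).
\end{equation}

There are at most $n^{2j}$ choices of agents. Each of the $j$ couples and $j-1$ arcs contributes a factor $1/n$, which leaves a factor $n$. Apply Lemma~\ref{L:moment}, and bound the indicator of the condition on the last couple by $(M/t)^\beta H$. Integrate out the couples from last to second by (\ref{eq:eigen}). By (\ref{eq:marg}), the first couple contributes $O(t^\theta)$. The total is $O(n(M/t)^\beta\lambda^jt^\theta)=O(M^\beta N\lambda^j)$. Each chord has at most $j^2$ positions and, independently, probability at most $bt/n$. \qed
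\end{proof}

We now prove Property~\ref{P:graph}. Put $\eta=1/(2\beta)$, and consider the scales $N=2^i\omega$, $t=n/N$, for $i\ge0$. Whp every cost exceeds $n^{-2}$, so only $N\le n^3$ matters. By Lemma~\ref{L:paths}, whp the following hold at all scales.
\begin{enumerate}[(P1)]
\item No $t$-path with at least $\log^2N$ couples ends at level at least $tN^{-\eta}$.
\item No $t$-path with a chord and at least $(\log N)^{1/3}$ couples ends at level at least $t/2$.
\item No $t$-path with two chords ends at level at least $tN^{-\eta}$.
\end{enumerate}
Indeed, for (P1) it suffices to exclude the final $\lceil\log^2N\rceil$ couples of such a path, and then only shorter paths matter in (P2) and (P3). The three expected numbers are
\[
O\big(N^{3/2}\lambda^{\log^2N}\big),\qquad O\Big(\sum_{j\ge(\log N)^{1/3}}j^2\lambda^j\Big),\qquad O(N^{-1/2}).
\]
Their sums over the scales tend to zero as $\omega\to\infty$.

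\emph{The set $B$.} Call a couple \emph{high} if its level exceeds $n/(b^2\omega)$. Let $B$ consist of the high couples and all couples that can reach one, and let $Z$ be the rest. By Lemma~\ref{L:DA} there are whp $O(\omega)$ high couples. Every other couple in $B$ starts an $(n/\omega)$-path that ends at a high couple. Such paths are short by (P1), and the expected number of short ones is $O(\omega)$ by Lemma~\ref{L:paths}. So $|B|\le\omega^2$ whp.

For a set of couples in $Z$, its \emph{scale} is the $N$ for which its highest level lies in $(t/2,t]$. Below, $o(1)$ is uniform over $N\ge\omega$.

\emph{Part (b).} A cycle of scale $N$ is a $t$-path with a chord that ends at its highest couple. By (P2) it has fewer than $(\log N)^{1/3}$ couples. Since levels rise by at most $b^2$ per arc, all its levels are at least $tN^{-o(1)}$. By Lemma~\ref{L:paths} the expected number of such cycles is $O(1)$ per scale, so whp there are at most $\log^2n$ in all.

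\emph{Part (a).} In a component with more than one couple, take a cycle $C$ through its highest couple. If the component has any other arc, there is an ear that leaves $C$ and first returns to it at some couple $q$. Follow the interior of the ear, which may be empty, and then follow $C$ from $q$ to the predecessor of $q$. The first arc of the ear and the closing arc of $C$ are two chords of this path. It ends on $C$, contradicting (P3).

\emph{Part (c).} By (P1), among any $\lceil\log^2(n^3)\rceil$ consecutive couples of a path, the last has at most half the highest level. So the highest level halves from each block of that length to the next. As all levels in $Z$ lie in $[n^{-2},n]$, a path has $O(\log^3n)$ couples.

Finally, suppose that a cycle $C_1$ of scale $N_1$ can reach another cycle $C_2$ of scale $N_2$. Go around $C_1$, along a shortest path to $C_2$, and around $C_2$. This is a path with two chords. Let $N$ be its scale. By (P3) it ends below level $n/N^{1+\eta}$. All levels on $C_2$ are at least $n/N_2^{1+o(1)}$, so $N_2\ge N^{1+\eta-o(1)}$.

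If the highest couple of the path lies on $C_1$, then $N_1=N$. Otherwise the part of the path up to that couple has a chord. By (P2) it has fewer than $(\log N)^{1/3}$ couples, and so $N_1\le N^{1+o(1)}$. In both cases $N_2\ge N_1^{1+\eta/2}$. As all scales lie in $[\omega,n^3]$, a path meets $O(\log\log n)$ cycles. \qed

\end{document}
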